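# Non-Blocking Learning for Nonlinear Robust MPC: Exact Condition & Sharp Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robust Model Predictive Control (MPC) scheme is tuned online, each new parameter must wait until the state is feasible for it. Gros and Zanon showed that, for bounded transition densities and continuously varying feasible sets, the probability of waiting forever vanishes with the step size. This paper determines, for general nonlinear systems, which updates can be implemented and how long they take. We prove a zero–one law. Either some system compatible with the robust model blocks the update under every controller, or a single feedback implements it safely on every compatible system within $2K+1$ steps on average. Here $K$ is the density bound times the volume of the constraint set, and our bound on the distribution of the delay is attained. Two schemes can be exchanged in both directions exactly when their feasible sets can be deformed into each other through safe sets. Within a continuous family, a simple rule follows any learner with essentially the same delay while preserving safety and stability. It needs no small steps, no convergence of the parameters and no Lipschitz value function. Finally, any number of parameters can be tried with a total expected wait of order $K^2$, which is optimal.

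## 1 Introduction

Robust MPC delivers policies that satisfy the constraints for every disturbance allowed by a model. Their performance depends on parameters that are hard to tune, and Reinforcement Learning (RL) can adjust these from data [7, 17]. Restricting the learner to recursively feasible and stabilizing schemes makes each policy safe on its own. However, the current state may be infeasible for the next scheme, and switching between stabilizing schemes may destroy stability.

Gros and Zanon [8] studied this difficulty for generic robust MPC. They postpone an update until the state is feasible for it, and observe that this may block the learning. If the transition density is bounded and the feasible set is continuous in the parameter, they show that the blocking probability tends to zero with the step size [8, Theorem 2]. They prove stability when the parameters converge linearly and the value function satisfies a Lipschitz bound, and input-to-state stability under a weaker assumption [8, Theorems 5 and 6].

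Other approaches restrict the updates or the schemes. Adaptive MPC relies on a specific estimator [10, 11]. Switched MPC uses dwell times [13, 18], or constraints that keep all schemes feasible at once [14]. Triggering conditions that preserve $\ell_p$-stability under controller updates are given in [15]. In episodic safe RL, near-optimality is obtained in [16] within the reachable component of the policies that satisfy tightened constraints. To our knowledge, no earlier result says which updates of a nonlinear robust MPC scheme can be implemented, or bounds their delay without a margin or a limit on the step size.

This paper provides both, in three parts.

1. **Which updates are possible.** If an update succeeds with positive probability on each compatible system, then one feedback completes it almost surely on all of them, with a sharp delay (Theorem 1). A continuous deformation of the feasible sets is necessary as well as sufficient (Theorem 2).
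2. **Arbitrary learners.** Any sequence of proposals in a continuous family can be followed safely and stably with a delay of order $K$ (Theorem 3). With only two MPC solutions per step, an update takes $O(K\log K)$ steps (Theorem 4).
3. **Global search.** Trying $N$ parameters costs $O(K\min\{N,K\})$ waiting steps in total (Theorem 5).

Several ideas are borrowed. That a bounded density keeps the state out of thin sets is the idea of [8, Lemma 2]. A similar principle bounds running times in the smoothed analysis of local search [5]. Using the most advanced controller whose domain contains the state is the principle of sequential composition [3] and of reference governors [6]. Our construction relaxes the backward recursion of [2], in the spirit of Conley's chains [4]. Certificates of almost-sure reachability for one known system are characterized in [12]. Our new tool is a Lyapunov function measured in units of volume, which serves all compatible systems at once.

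Section 2 introduces the setting. Section 3 characterizes the implementable updates, and Section 4 treats stability and implementation. Section 5 gives analytical examples, including the lower bounds, and Section 6 concludes.

## 2 Background

Let $\mu$ be the Lebesgue measure on $\mathbb R^n$. The state $s$ must remain in a Borel set $\mathcal X\subset\mathbb R^n$ of finite volume, and the input $a$ lies in a compact set $\mathbb U$. The robust model assigns to each $(s,a)\in\mathcal X\times\mathbb U$ a set $\mathbb D(s,a)\subset\mathbb R^n$ of possible successors.

**Assumption 1.** The graph of $\mathbb D$ is Borel. The volumes $\mu(\mathbb D(s,a))$ are finite and bounded away from zero. For all $s$ and $a$, we have $\mu(\mathbb D(s,a')\,\triangle\,\mathbb D(s,a))\to0$ as $a'\to a$.

This holds for $\mathbb D(s,a)=f(s,a)+\mathbb W$ if $\mathbb W$ is compact with positive volume and $f$ is Borel in $s$ and continuous in $a$. No convexity and no continuity in the state are required.

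**Definition 1.** A *compatible system* is a Borel transition density $\varphi[s_+|s,a]$ that vanishes for $s_+\notin\mathbb D(s,a)$ and has a finite upper bound $\bar\varphi$. We write
$$K=\bar\varphi\,\mu(\mathcal X).$$

These are the conditions imposed on the real system in [8]. Our guarantees are conditional on the validity of the models in use. If that validity has belief $\sigma$, almost-sure safety below means $\sigma$-safety in the sense of [8].

**Definition 2.** A *safe set* is a nonempty Borel set $S\subseteq\mathcal X$ such that every $s\in S$ has an input $a$ with $\mu(\mathbb D(s,a)\setminus S)=0$. Safe sets carry the pseudometric $\mu(S\triangle S')$.

The feasible set of a recursively feasible robust MPC scheme is a safe set. Conversely, a safe set $S$ is the feasible set of a horizon-one scheme with the constraints $s\in S$ and $\mathbb D(s,a)\subseteq S$, the latter read up to null sets.

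A scheme with feasible set $S$ can take over at the *handover time*
$$\tau=\inf\{\,i\ge0 : s_i\in S\ \text{ and }\ s_0,\dots,s_i\in\mathcal X\,\}.$$
Hence $\tau=\infty$ if the state never reaches $S$ or first violates the constraint. A *controller* is any measurable rule for choosing inputs. It may be randomized, use the whole history and know $\varphi$.

Our delay bounds use independent variables $U_1,U_2,\dots$, uniform on $[0,1]$. For $0\le\eta<1$, let
$$F_k^\eta(z)=\mathbb P\Big[\sum_{l=1}^k\max\{U_l-\eta,0\}\le z\Big].$$
In particular, $F_k^0(z)\le z^k/k!$ for $z\geq 0$.

## 3 Recursive Feasibility with Large Parameter Updates

We begin with a lemma on nonincreasing processes that are unlikely to decrease by only a little.

**Lemma 1.** Let $\tau$ be a stopping time of a filtration $(\mathcal F_i)$, and let $Z_i\in[0,\infty)$ be adapted and defined for $i<\tau$. Suppose that $Z_i$ is almost surely nonincreasing and that, on $\{\tau>i\}$,
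$$\mathbb P[\,\tau>i+1,\ Z_{i+1}\ge Z_i-y\mid\mathcal F_i\,]\le y+\eta\qquad\forall\,y\ge0.\tag{1}$$
Then $\mathbb P[\tau>k\mid\mathcal F_0]\le F_k^\eta(Z_0)$ on $\{\tau>0\}$. Moreover,
$$\sum_{k\ge0}F_k^\eta(z)\le\frac{2z+1}{(1-\eta)^2}\qquad\forall\,z\ge0.\tag{2}$$

*Proof.* We show by induction on $k$ that, for all $i$,
$$\mathbb P[\tau>i+k\mid\mathcal F_i]\le F_k^\eta(Z_i)\quad\text{on }\{\tau>i\}.$$
For $k=0$ the right side is one. Put $Y=Z_i-Z_{i+1}$ if $\tau>i+1$, and $Y=\infty$ otherwise. By (1), given $\mathcal F_i$, the variable $Y$ is stochastically larger than $Y'=\max\{U_1-\eta,0\}$. The function $F_k^\eta$ is nondecreasing and vanishes on negative arguments. Therefore
$$\mathbb P[\tau>i+k+1\mid\mathcal F_i]\le\mathbb E[F_k^\eta(Z_i-Y)\mid\mathcal F_i]\le\mathbb E_{Y'}[F_k^\eta(Z_i-Y')]=F_{k+1}^\eta(Z_i).$$

For (2) with $\eta=0$, the partial sums $M_r=\sum_{k<r}F_k^0$ satisfy
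$$M_{r+1}(z)=1+\int_0^{\min\{1,z\}}M_r(z-u)\,\mathrm du .$$
If $M_r(z)\le2z+1$ for all $z\geq0$, the right side is at most $2z+1$ for $z\ge1$, and at most $1+z+z^2\le2z+1$ for $z<1$. The bound follows by induction.

In general, the sum in (2) is the expected number of terms needed to exceed $z$. Each term is nonzero with probability $1-\eta$, and is then uniform on $[0,1-\eta]$. The expected number is thus at most $\big(2z/(1-\eta)+1\big)/(1-\eta)$, which gives (2). $\square$

### 3.1 A Zero–One Law for Blocking

**Theorem 1.** Suppose that Assumption 1 holds, and let $S$ be a safe set. There is a Borel set $\mathcal W=\mathcal W(S)$, with $S\subseteq\mathcal W\subseteq\mathcal X$, that has the following properties.

1. If $s_0\in\mathcal X\setminus\mathcal W$, there is a compatible system on which $\tau=\infty$ almost surely under every controller.
2. There are a Borel feedback $\kappa$ and a Borel function $\Phi$, equal to $-\infty$ on $S$, equal to $+\infty$ outside $\mathcal W$, and with values in $[0,\mu(\mathcal W\setminus S)]$ elsewhere, such that
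$$\mu\{\,s_+\in\mathbb D(s,\kappa(s)):\Phi(s_+)\ge\Phi(s)-y\,\}\le y\qquad\forall\,s\in\mathcal W\setminus S,\ y\ge0.\tag{3}$$
3. If $s_0\in\mathcal W$, then under $\kappa$, on every compatible system,
$$\mathbb P[\tau>k]\le F_k^0\big(\bar\varphi\,\mu(\mathcal W\setminus S)\big)\quad\forall\,k,\qquad\qquad\mathbb E[\tau]\le2K+1.\tag{4}$$

To interpret the theorem, suppose only that on each compatible system some controller, designed for that system, has a nonzero chance of completing the update. Then $s_0\in\mathcal W$ by claim 1. Consequently one feedback, which knows neither $\varphi$ nor $\bar\varphi$, completes the update safely with probability one. The tail bound in (4) is attained for every $k$ in Section 5.1.

*Proof.* **Construction of $\mathcal W$.** For a Borel set $B$, the function $\mu(\mathbb D(s,a)\setminus B)$ is Borel in $s$ and continuous in $a$. Its minimum over $a$ is therefore Borel. Call $B\subseteq\mathcal X$ *$\varepsilon$-closed* if it contains every $s\in\mathcal X$ at which this minimum is less than $\varepsilon$. Define
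$$X_0=S,\qquad X_{j+1}=X_j\cup\Big\{s\in\mathcal X:\min_a\mu(\mathbb D(s,a)\setminus X_j)<\varepsilon\Big\},\qquad\mathcal W_\varepsilon(S)=\bigcup_jX_j .$$
Since $\mathbb D(s,a)$ has finite volume, $\mu(\mathbb D(s,a)\setminus X_j)$ decreases to $\mu(\mathbb D(s,a)\setminus\mathcal W_\varepsilon)$. Hence $\mathcal W_\varepsilon$ is $\varepsilon$-closed. By induction on $j$, it is the smallest $\varepsilon$-closed set containing $S$. These sets shrink as $\varepsilon$ decreases, and we put $\mathcal W=\bigcap_{r\in\mathbb N}\mathcal W_{1/r}$.

**Claim 1.** Choose $\varepsilon$ with $s_0\notin\mathcal W_\varepsilon$. For $s\in\mathcal X\setminus\mathcal W_\varepsilon$ and any $a$, the set $\mathbb D(s,a)\setminus\mathcal W_\varepsilon$ has volume at least $\varepsilon$. Let the successor be uniform on it. For $s\in\mathcal W_\varepsilon$, let the successor be uniform on $\mathbb D(s,a)$. This system is compatible. As long as its state remains in $\mathcal X$, it never enters $\mathcal W_\varepsilon\supseteq S$.

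**Claim 2.** Let $\Phi_\varepsilon$ equal $-\infty$ on $S$, $\mu(X_j\setminus S)$ on $X_{j+1}\setminus X_j$, and $+\infty$ outside $\mathcal W_\varepsilon$. Take $s\in X_{j+1}\setminus X_j$ and an input $a_\varepsilon$ with $\mu(\mathbb D(s,a_\varepsilon)\setminus X_j)<\varepsilon$.

For $y\ge0$, let $l\le j$ be the smallest index with $\mu(X_j\setminus X_l)\le y$. The points $s_+\in X_j$ with $\Phi_\varepsilon(s_+)\ge\Phi_\varepsilon(s)-y$ form exactly the set $X_j\setminus X_l$. Hence
$$\mu\{\,s_+\in\mathbb D(s,a_\varepsilon):\Phi_\varepsilon(s_+)\ge\Phi_\varepsilon(s)-y\,\}\le y+\varepsilon.\tag{5}$$

Define $\Phi=\liminf_{r\to\infty}\Phi_{1/r}$. It takes the stated values, because $\mathcal W_{1/r}$ decreases to $\mathcal W$ and $\mu(\mathcal X)<\infty$.

Fix $s\in\mathcal W\setminus S$. By compactness of $\mathbb U$, there is a subsequence along which $\Phi_{1/r}(s)\to\Phi(s)$ and $a_{1/r}\to a$. Let $y'>y\ge0$. Every point with $\Phi(s_+)\ge\Phi(s)-y$ satisfies $\Phi_{1/r}(s_+)\ge\Phi_{1/r}(s)-y'$ for all large $r$ in the subsequence. Fatou's lemma and (5) give
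$$\mu\{s_+\in\mathbb D(s,a):\Phi(s_+)\ge\Phi(s)-y\}\le\liminf_r\Big(y'+\tfrac1r+\mu\big(\mathbb D(s,a)\setminus\mathbb D(s,a_{1/r})\big)\Big)=y'.$$
Letting $y'\downarrow y$ shows that the input $a$ satisfies (3) at $s$.

It remains to select these inputs measurably. The function
$$G(s,a)=\sup_{y\in\mathbb Q,\ y\ge0}\Big(\mu\{s_+\in\mathbb D(s,a):\Phi(s_+)\ge\Phi(s)-y\}-y\Big)$$
is Borel in $s$. It is continuous in $a$, since $|G(s,a)-G(s,a')|\le\mu(\mathbb D(s,a)\triangle\mathbb D(s,a'))$. A real function that is Borel in $s$ and continuous in $a$, with $a$ in a compact metric space, has a Borel minimizer $\kappa(s)$ [1, Theorem 18.19]. We have shown that $\min_aG(s,a)\le0$. This gives (3) for rational $y$, and for all $y$ by monotonicity.

**Claim 3.** Taking $y=0$ in (3) shows that $\Phi(s_i)$ decreases almost surely until $S$ is reached. In particular, the state stays in $\mathcal W\subseteq\mathcal X$. Since the density is at most $\bar\varphi$, inequality (3) gives (1) for $Z_i=\bar\varphi\,\Phi(s_i)$ and $\eta=0$. Lemma 1 yields (4). $\square$

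**Remark 1.** The obstruction in claim 1 remains when the model describes the support exactly. Mix the blocking system with a fraction $e$ of the uniform law on $\mathbb D(s,a)$. The resulting densities are positive on $\mathbb D(s,a)$ and have a bound independent of $e$. Yet $\mathbb P[\tau\le k]\le ke$ under every controller.

### 3.2 Parameter Updates via Continuous Deformation

For safe sets $S$ and $S'$, we write $S\to S'$ if $S\subseteq\mathcal W(S')$. By Theorem 1, this means that no compatible system can block the update to $S'$ from any state of $S$. The next theorem describes this relation without reference to probability.

**Theorem 2.** Suppose that Assumption 1 holds.

1. $S\to S'$ if and only if a continuous path of safe sets leads from some superset of $S$ to $S'$. The path can be chosen decreasing.
2. $S\to S'$ and $S'\to S$ both hold if and only if $S$ and $S'$ lie in the same connected component of the space of safe sets. They are then joined by a path of length at most $2\mu(\mathcal X)$.

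In words, a feasible set may grow abruptly, but it must be possible to shrink it gradually. The continuity assumed in [8] therefore loses nothing. If any controller can exchange two schemes on every compatible system, then some continuous family of schemes contains both.

*Proof.* **Sufficiency.** Let $A,B$ be safe sets with $B\subseteq\mathcal W_\varepsilon(S')$ and $\mu(A\setminus B)<\varepsilon$. Every $s\in A$ has an input with $\mu(\mathbb D(s,a)\setminus A)=0$. For that input, $\mu(\mathbb D(s,a)\setminus\mathcal W_\varepsilon(S'))<\varepsilon$. Hence $A\subseteq\mathcal W_\varepsilon(S')$.

The collection of safe subsets of $\mathcal W_\varepsilon(S')$ thus contains the open $\varepsilon$-ball around each of its members. It is open and closed, so it contains the component of $S'$. As $\varepsilon$ is arbitrary, every set in that component lies in $\mathcal W(S')$. This proves sufficiency in both claims.

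**Necessity in claim 1.** Take $\Phi$ and $\kappa$ from Theorem 1 for the target $S'$. Let $E=\mathcal W(S')\setminus S'$ and $v=\mu(E)$. For $0<\lambda<v$, let $c$ be the least number with $\mu\{s\in E:\Phi(s)\le c\}\ge\lambda$. Then $\mu\{s\in E:\Phi(s)<c\}\le\lambda$. Since spheres are null sets, there is a least $r\in[0,\infty]$ for which
$$S^\lambda=\{\Phi<c\}\cup\{s:\Phi(s)=c,\ \|s\|\le r\}$$
satisfies $\mu(S^\lambda\setminus S')=\lambda$. Put $S^0=S'$ and $S^v=\mathcal W(S')$. These sets are nested, so $\mu(S^\lambda\triangle S^{\lambda'})=|\lambda-\lambda'|$. If $v=0$, the two end sets are at distance zero and the path is trivial.

Each $S^\lambda$ is safe. Indeed, a state of $S'$ can be kept in $S'$. From any other state $s\in S^\lambda$, the input $\kappa(s)$ leads into $\{\Phi<\Phi(s)\}\subseteq S^\lambda$, up to a null set. Traversed backwards, this is the required path from $\mathcal W(S')\supseteq S$ to $S'$.

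**Necessity in claim 2.** If $S\to S'$, then $\mathcal W_\varepsilon(S')$ is $\varepsilon$-closed and contains $S$, so it contains $\mathcal W_\varepsilon(S)$. If also $S'\to S$, we obtain $\mathcal W(S)=\mathcal W(S')$. We can then grow $S$ continuously to this common set, and shrink it to $S'$. Each part has length at most $\mu(\mathcal X)$. $\square$

## 4 Stability of MPC with Arbitrary Parameter Updates

The feedback $\kappa$ is defined through a limit, and it serves one target. We now show that essentially the same delay is achieved using only the policies of a given MPC family, while the learner keeps changing the target. Assumption 1 is not used in this section, and each scheme may have its own model. The real transition density is still bounded by $\bar\varphi$.

For $\theta\in\Theta$, let $\pi_\theta$ be the MPC policy and $\hat V_\theta$ its value function. The latter is infinite exactly outside the nonempty feasible set $\mathcal X_\theta^0\subseteq\mathcal X$. As in [8], each scheme satisfies $\hat V_\theta(s_+)\le\gamma\hat V_\theta(s)+\delta_\theta$ in closed loop, with $0<\gamma<1$. We normalize it as
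$$V_\theta=\max\Big\{0,\ \hat V_\theta-\frac{\delta_\theta}{1-\gamma}\Big\}.$$
The scheme then stabilizes the set $\{V_\theta=0\}$, and
$$V_\theta(s_+)\le\gamma V_\theta(s)\quad\text{almost surely under }\pi_\theta,\qquad\forall\,s\in\mathcal X_\theta^0.\tag{6}$$
All functions, and all choices made by the learner, are taken to be measurable.

**Assumption 2.** The set $\Theta$ is connected and $V_\theta$ is continuous in measure. That is, for all $\theta$ and $r>0$, we have $\mu\{|V_{\theta'}-V_\theta|>r\}\to0$ as $\theta'\to\theta$, with the convention $\infty-\infty=0$.

The continuity holds if $\mathcal X_\theta^0$ varies continuously in measure, $\delta_\theta$ is continuous, and $\hat V_\theta$ is Lipschitz in $\theta$ on common feasible states, as in [8, Assumption 4]. It also allows the value function to jump across surfaces that move with $\theta$, as it may in nonlinear MPC. To study safety alone, one takes $V_\theta=0$ on $\mathcal X_\theta^0$. With that choice, every path in Theorem 2 satisfies Assumption 2.

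**Lemma 2.** Suppose that Assumption 2 holds, and let $r,e>0$. Any two parameters are joined by a finite sequence in $\Theta$ whose consecutive terms $\theta,\theta'$ satisfy $\mu\{|V_{\theta'}-V_\theta|>r\}\le e$.

*Proof.* Being joined by such a sequence is an equivalence relation. Its classes are open by continuity, and $\Theta$ is connected. $\square$

We store the proposals of the learner in a queue $\theta_0,\theta_1,\dots$, and write $V_p$ for $V_{\theta_p}$. Each entry has a slack $\rho_p>0$, nonincreasing in $p$. For a Borel set $B$, let
$$\bar P(B)=\sup_{s,a}\int_B\varphi[s_+|s,a]\,\mathrm ds_+\ \le\ \bar\varphi\,\mu(B).$$
Fix $\eta\in(0,1)$. We require that consecutive entries have a *step length* $d_p\in[0,\eta]$ with
$$\bar P\{\,V_{p+1}>V_p+\rho_pd_p\,\}\le d_p.\tag{7}$$
This does not restrict the learner. By Lemma 2, any proposal can be reached by inserting finitely many intermediate entries. We write $\ell_q=\sum_{p<q}d_p$.

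> **Algorithm 1: Safe and stable learning with a parameter queue**
>
> **Input:** $\theta_0$ with $V_0(s_0)<\infty$, and a finite level $c_0\ge\max\{V_0(s_0),\ \rho_0/(1-\gamma)\}$.
>
> At each time $i=0,1,\dots$:
> 1. Measure $s_i$. Append finitely many entries satisfying (7), at least one, ending with the current proposal of the learner. Let $m_i$ be the index of that proposal.
> 2. Select $p_i=\max\{\,p\le m_i:V_p(s_i)\le c_i\,\}$.
> 3. Apply $\pi_{\theta_{p_i}}(s_i)$ and set $c_{i+1}=\gamma c_i+\rho_{p_i}$.

In contrast to backtracking, the unimplemented part of an update is kept, and infeasible entries may be skipped.

**Theorem 3.** For every learner, Algorithm 1 has the following properties.

1. *Safety.* Almost surely, $p_i$ exists and is nondecreasing, and $s_i\in\mathcal X$ for all $i$.
2. *Stability.* Almost surely, $c_i$ is nonincreasing and
$$V_{p_i}(s_i)\le c_i\le\gamma^ic_0+\frac{\rho_0}{1-\gamma}.$$
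If $\rho_p\to0$, then $c_i\to0$ almost surely.
3. *Delay.* Let $\tau_t=\inf\{k\ge0:p_{t+k}\ge m_t\}$ be the wait until the proposal of time $t$, or a later entry, is running. Then, with $\mathcal F_t$ the history up to the input at time $t$,
$$\mathbb P[\tau_t>k\mid\mathcal F_t]\le F_k^\eta(K),\qquad\mathbb E[\tau_t\mid\mathcal F_t]\le M:=\frac{2K+1}{(1-\eta)^2}.$$
4. *Frequency of delays.* For every $T\geq1$,
$$\mathbb E\,\#\{\,i<T:p_{i+1}<m_i\,\}\le\frac{2}{(1-\eta)^2}\,\mathbb E[\ell_{m_{T-1}}].$$

Claim 2 gives the decay of a fixed MPC scheme, up to a slack that can be chosen arbitrarily small, even if the parameters never converge. Claim 3 does not depend on the size of the updates, on the slacks or on the length of the queue. The reason is that the pending entries together cover a region of volume at most $\mu(\mathcal X)$. This region can only shrink, and the state is unlikely to land in a thin outer layer of it.

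*Proof.* **Claim 1.** The choice of $c_0$ ensures that $p_0$ exists. By (6),
$$V_{p_i}(s_{i+1})\le\gamma c_i\le c_{i+1}.\tag{8}$$
Hence $p_{i+1}$ exists and $p_{i+1}\ge p_i$. Finiteness of $V_{p_i}(s_i)$ implies $s_i\in\mathcal X$.

**Claim 2.** The displayed bound follows from $\rho_p\le\rho_0$. We have $c_1\le c_0$ and
$$c_{i+2}-c_{i+1}=\gamma(c_{i+1}-c_i)+\rho_{p_{i+1}}-\rho_{p_i},$$
so $c_i$ is nonincreasing. Claim 3, whose proof uses only this monotonicity from claim 2, gives $p_i\to\infty$ almost surely. If $\rho_p\to0$, the recursion then gives $c_i\to0$.

**A one-step estimate.** For an $\mathcal F_i$-measurable index $q$ with $p_i\le q\le m_i$, we have
$$\mathbb P[\,p_{i+1}<q\mid\mathcal F_i\,]\le\ell_q-\ell_{p_i}.\tag{9}$$
This is trivial if the right side exceeds one. Otherwise, suppose that $s_{i+1}$ avoids the sets in (7) for all $p_i\le p<q$. Then (8) gives
$$V_q(s_{i+1})\le\gamma c_i+\rho_{p_i}(\ell_q-\ell_{p_i})\le c_{i+1},$$
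so $p_{i+1}\ge q$. A union bound proves (9).

**Claim 3.** Put $m=m_t$ and
$$B_q(c)=\bigcup_{p=q}^m\{V_p\le c\},\qquad Z_i=\bar\varphi\,\mu\big(B_{p_i+1}(c_i)\big)\quad\text{for }i\ge t\text{ with }p_i<m.$$
Then $0\le Z_i\le K$. Moreover $Z_i$ is nonincreasing, because $p_i$ is nondecreasing and $c_i$ is nonincreasing.

Condition on $\mathcal F_i$, write $p=p_i<m$ and $c=c_{i+1}$, and let $y\ge0$. We split the event $\{p_{i+1}<m,\ Z_{i+1}\ge Z_i-y\}$ in two parts.

The part with $p_{i+1}=p$ has probability at most $d_p\le\eta$, by (9).

For the other part, let $q$ be the largest index with $p<q<m$ and $\bar\varphi\,\mu(B_{q+1}(c))\ge Z_i-y$. If there is no such index, this part is empty. Otherwise it implies $p<p_{i+1}\le q$. By the maximality of $p_{i+1}$, the state $s_{i+1}$ then lies in $B_{p+1}(c)\setminus B_{q+1}(c)$. This set is determined by $\mathcal F_i$, and its probability is at most
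$$\bar\varphi\,\mu(B_{p+1}(c))-\bar\varphi\,\mu(B_{q+1}(c))\le Z_i-(Z_i-y)=y.$$
Thus (1) holds, and Lemma 1 proves the claim.

**Claim 4.** Define the backlog and the progress at time $i$ by
$$b_i=\ell_{m_i}-\ell_{p_i},\qquad Y_i=\ell_{\min\{p_{i+1},m_i\}}-\ell_{p_i}.$$
For $0\le y<b_i$, let $q$ be the first index with $\ell_q-\ell_{p_i}>y$. Then $q\le m_i$ and $\ell_q-\ell_{p_i}\le y+\eta$. So (9) gives $\mathbb P[Y_i>y\mid\mathcal F_i]\ge1-\eta-y$. Integrating over $0\le y<\min\{b_i,1-\eta\}$ yields
$$\mathbb E[Y_i\mid\mathcal F_i]\ge\frac{(1-\eta)^2}{2}\min\{b_i,1\}\ge\frac{(1-\eta)^2}{2}\,\mathbb P[\,p_{i+1}<m_i\mid\mathcal F_i\,],$$
where the last step is (9) with $q=m_i$. The $Y_i$ are sums of step lengths over disjoint index ranges, so $\sum_{i<T}Y_i\le\ell_{m_{T-1}}$. The claim follows. $\square$

**Remark 2.** The constant $K$ can be exponential in the state dimension, but claim 4 does not involve it. Suppose that the noise is additive and uniform on a convex body $\mathbb W$ containing a ball of radius $r$. Suppose also that consecutive feasible sets are convex and at Hausdorff distance $h$, and that $V_{p+1}\le V_p+\Delta$ on their intersection. Then (7) holds with
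$$d_p=\max\{nh/r,\ \Delta/\rho_p\}.$$
Indeed, the part of a convex surface inside a translate of $\mathbb W$ has area at most that of $\partial\mathbb W$, which is at most $n\mu(\mathbb W)/r$. Integrating over a shell of width $h$ gives the bound. If $h$ and $\Delta$ are of the order of the parameter step and the slack is constant, steps of size $O(i^{-1/2})$ are therefore delayed at only $O(\sqrt T)$ of the first $T$ instants on average.

**Remark 3.** The proof uses only (6) and the bound on the conditional density of the next state. It therefore covers disturbances that depend on the past. If the noise acts on only some states, but the $k$-step closed-loop density under each fixed $\theta$ is at most $\bar\varphi$, the theorem applies to the system sampled every $k$ steps.

### 4.1 Parameter Updates with Two MPC Solutions per Step

Algorithm 1 may solve one MPC problem for each pending entry, whereas the backtracking algorithm of [8] solves two per step. For a given update, that load can be matched at the price of a logarithmic factor and an offline computation of volumes.

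From now on we fix a level $c>0$ and write $S_\theta=\{V_\theta\le c\}$. By (6), this set is nonempty and invariant under $\pi_\theta$. It therefore carries a transition density, so
$$\bar\varphi\,\mu(S_\theta)\ge1.\tag{10}$$

**Theorem 4.** Suppose that Assumption 2 holds and that $s_0\in S_\theta$. For any $\theta'\in\Theta$, there is a randomized rule that solves at most two MPC problems per step, keeps the normalized value of the running scheme at most $c$, and implements $\theta'$ within $8K(1+\ln 4K)$ steps on average.

*Proof.* Apply Lemma 2 with $r=(1-\gamma)c$ and $e=1/(4\bar\varphi)$ to obtain $\theta=\theta_0,\dots,\theta_m=\theta'$. With $S_p=\{V_p\le c\}$ and $S_p^-=\{V_p\le\gamma c\}$, we have
$$\bar\varphi\,\mu(S_p^-\setminus S_{p+1})\le1/4.\tag{11}$$

We first thin this sequence. Put $q_0=m$. Given $q_0>\dots>q_j>0$, let $B=S_{q_0}\cup\dots\cup S_{q_j}$. Let $q_{j+1}$ be the smallest $p$ with $\bar\varphi\,\mu(S_p^-\setminus B)\le1/2$. By (11), the index $q_j-1$ qualifies, so $q_{j+1}<q_j$. We stop when $q_R=0$.

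If $q_{j+1}>0$, the index $q_{j+1}-1$ does not qualify, and (11) gives $\bar\varphi\,\mu(S_{q_{j+1}}\setminus B)>1/4$. Together with (10), this gives $(R-1)/4\le K-1$. Hence $R\le4K$.

Let $H=\sum_{d=1}^R1/d$. When entry $q_j$ is running, draw $d\in\{1,\dots,R\}$ with probability $1/(dH)$, as in small-world routing [9]. Switch to entry $q_{j-d}$ if $d\le j$ and the measured state lies in $S_{q_{j-d}}$.

Under entry $q_j$ with $j\ge1$, the next state lies in $S_{q_j}^-$. With probability at least $1/2$, it therefore lies in $S_{q_{j-d}}$ for some $d\ge1$. That value of $d$ is drawn with probability $1/(dH)$, and then $j$ drops by $d$. So $j$ never increases, and it decreases by at least $1/(2H)$ per step in conditional expectation. The expected time to reach $j=0$ is at most $2RH\le8K(1+\ln4K)$. $\square$

### 4.2 Trying Many Parameters

Global methods, such as grid search or population-based policy search, must run many distant parameters on the real system. One might expect a wait for each of them. The next theorem shows that the total wait is bounded independently of their number.

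**Theorem 5.** Suppose that Assumption 2 holds and that $s_0\in S_{\theta_0}$. Consider any $N$ parameters, each with a prescribed trial length of at least one step. All trials can be run, each without interruption, while the normalized value of the running scheme stays at most $c$. The expected number of steps spent outside the trials is at most
$$\min\{N,K\}\,\frac{2K+1}{(1-\eta)^2}.$$

*Proof.* Whenever no trial is running, start the trial of any untried $\theta$ for which the state lies in $S_\theta$. If there is none, make a transfer: run Algorithm 1 towards any untried parameter, with $c_0=c$ and $\rho_p=(1-\gamma)c$. Then $c_i=c$ throughout. By Theorem 3, each transfer lasts at most $M$ steps in conditional expectation.

There are at most $N$ transfers. It remains to show that their expected number is at most $K$. Let $B_l$ be the union of the sets $S_\theta$ over the parameters still untried after $l$ trials. The last transition of trial $l$ ends in $B_{l-1}$, and both $B_{l-1}$ and $B_l$ are known before that transition. A transfer follows only if it ends outside $B_l$. This has conditional probability at most $\bar\varphi\,(\mu(B_{l-1})-\mu(B_l))$.

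Summing over $l=1,\dots,N-1$ and using (10) gives at most $K-1$. At most one further transfer precedes the first trial. $\square$

## 5 Examples

### 5.1 Sharpness of the Delay

Consider, for $K>1$,
$$s_+=s+a+w,\qquad a\in[-1,0],\qquad\mathcal X=[0,K],$$
with $w$ uniform on $[0,1]$, so that $\bar\varphi=1$. For $\theta\in[0,K-1]$, the policy $\pi_\theta(s)=\theta-s$ keeps the state in $[\theta,\theta+1]$. These safe sets form a continuous path. By Theorem 2, the target $S=[K-1,K]$ has $\mathcal W(S)=\mathcal X$.

Let $s_0=0$. Under any controller, $s_k\le w_0+\dots+w_{k-1}$. Hence
$$\mathbb P[\tau>k]\ge F_k^0(K-1)=F_k^0\big(\bar\varphi\,\mu(\mathcal W(S)\setminus S)\big).$$
The tail bound in (4) thus holds with equality for every $k$, and no controller does better.

Wald's identity gives $\mathbb E[\tau]\ge2(K-1)$. With $V_\theta=0$ on $[\theta,\theta+1]$, a monotone queue from $0$ to $K-1$ has length $K-1$. The factor $2$ in claims 3 and 4 of Theorem 3 is therefore optimal as $\eta\to0$ and $K\to\infty$.

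### 5.2 A Nonlinear Threshold

Consider
$$s_+=s+\sin s+a+w,\qquad|w|\le\tfrac12,\qquad|a|\le u,\qquad\mathcal X=\big[-\tfrac12,\ \pi+\tfrac12\big],$$
with $u\ge1$. Let $I_\theta=[\theta-\frac12,\theta+\frac12]$. The input $\theta-s-\sin s$ shows that $I_0$ and $I_\pi$ are safe sets.

If $u\ge3/2$, the same input makes $I_\theta$ safe for all $\theta\in[0,\pi]$. By Theorems 1 and 2, the two end schemes can be exchanged within $2\pi\bar\varphi+1$ steps on average, on every compatible system. At $u=3/2$, no dwell time guarantees this, because the constant disturbance $w=1/2$ keeps a state $s\ge\pi/2$ in that region forever.

If $u<3/2$, let $w$ be uniform on $[u-1,1/2]$. Then $s\ge\pi/2$ implies $s_+\ge s+\sin s-1\ge\pi/2$, so the update from $I_\pi$ to $I_0$ is blocked. By Theorem 2, no continuous family of safe sets, of any shape, joins the two.

### 5.3 Sharpness of the Total Wait

Split $\mathcal X=[0,2k)$ into unit cells $C_1,\dots,C_k$ and $P_1,\dots,P_k$. The input, from a finite set, selects a permitted destination cell, and the successor is uniform on that cell. Hence $K=2k$. The permitted moves are:

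- from $P_l$ to $P_l$ or to $C_1$;
- from $C_l$ to $C_{l+1}$, for $l<k$;
- from $C_k$ to any $P_l$.

The cells $P_l$ are safe sets, and each can be reached from the others on every compatible system. By Theorems 1 and 2, the schemes that stay in one such cell belong to a family satisfying Assumption 2. Every passage between two of them crosses all the cells $C_l$. Trying $N\le k$ of these schemes therefore takes at least $(N-1)K/2$ steps outside the trials. The order $K\min\{N,K\}$ in Theorem 5 cannot be improved.

## 6 Conclusions

For nonlinear systems with bounded transition densities, an MPC update is either blocked by some compatible system or implementable on all of them with a sharp universal delay. Updates are reversible exactly within the connected components of the space of safe sets. Inside a continuous family, safety and stability can be enforced separately from the learning method, which may take large, random and non-convergent steps.

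The results presume valid robust models, and they do not show that a particular learner finds good parameters. The characterization also uses the full class of systems in Definition 1, whose noise may depend on the state and the input. Smaller classes, such as independent and identically distributed disturbances, may permit further updates.

## References

[1] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, 3rd edition, 2006.

[2] D. P. Bertsekas and I. B. Rhodes. On the minimax reachability of target sets and target tubes. *Automatica*, 7(2):233–247, 1971.

[3] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *International Journal of Robotics Research*, 18(6):534–555, 1999.

[4] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[5] M. Englert, H. Röglin, and B. Vöcking. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. *Algorithmica*, 68:190–264, 2014.

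[6] E. Gilbert and I. Kolmanovsky. Nonlinear tracking control in the presence of state and control constraints: a generalized reference governor. *Automatica*, 38(12):2063–2073, 2002.

[7] S. Gros and M. Zanon. Data-driven economic NMPC using reinforcement learning. *IEEE Transactions on Automatic Control*, 65(2):636–648, 2020.

[8] S. Gros and M. Zanon. Learning for MPC with stability & safety guarantees. *Automatica*, 146:110598, 2022. arXiv:2012.07369.

[9] J. Kleinberg. The small-world phenomenon: an algorithmic perspective. In *Proceedings of STOC*, pages 163–170, 2000.

[10] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[11] X. Lu, M. Cannon, and D. Koksal-Rivet. Robust adaptive model predictive control: performance and parameter estimation. arXiv:1911.00865, 2019.

[12] R. Majumdar, V. R. Sathiyanarayana, and S. Soudjani. Necessary and sufficient certificates for almost sure reachability. *IEEE Control Systems Letters*, 8, 2024.

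[13] M. A. Müller, P. Martius, and F. Allgöwer. Model predictive control of switched nonlinear systems under average dwell-time. *Journal of Process Control*, 22(9):1702–1710, 2012.

[14] E. Niepötter, A. Grimm, and T. Cunis. Novel multi-objective switched model predictive control with feasibility and stability guarantees. arXiv:2511.12145, 2025.

[15] D. Saccani, L. Furieri, and G. Ferrari-Trecate. Stability-preserving online adaptation of neural closed-loop maps. arXiv:2603.22469, 2026.

[16] L. Vignola, B. D. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause, and Y. As. Sampling-based safe reinforcement learning. arXiv:2605.19469, 2026.

[17] M. Zanon and S. Gros. Safe reinforcement learning using robust MPC. *IEEE Transactions on Automatic Control*, 66(8):3638–3652, 2021.

[18] L. Zhang, S. Zhuang, and R. D. Braatz. Switched model predictive control of switched linear systems: feasibility, stability and robustness. *Automatica*, 67:8–21, 2016.
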